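# Risk-Averse Influence Spread without Portfolios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seed set with a large expected cascade may still fail with a substantial probability. Because the conditional value at risk (CVaR) of one seed set is hard to approximate, previous algorithms optimize portfolios over seed sets. We show that one seed set suffices in the independent cascade model, provided that the benchmark is evaluated with edge probabilities reduced by an arbitrarily small constant factor. On every digraph, a budget polylogarithmic in $1/\alpha$ allows us to find a seed set that reaches nearly $1-1/e$ times the optimal *expected* spread with probability $1-\alpha$. If only designated vertices may be seeded, risk cannot be eliminated. For this case, we give a quasi-polynomial-time algorithm that approximately matches the entire cascade-size distribution of a random $(1-1/e)$-fraction of any seed set. Hardness results show that the constant $1-1/e$ is optimal in both cases.

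## 1. INTRODUCTION

In viral marketing, a company selects $k$ individuals and relies on word of mouth to reach the rest of a social network. Kempe, Kleinberg, and Tardos [9] showed that the greedy algorithm approximates the maximum expected cascade size within a factor of
$$\rho:=1-1/e.$$
A campaign is usually run only once, however, and the expectation says little about that run.

Ohsaka and Yoshida [14] therefore proposed maximizing the CVaR, the mean cascade size over the worst $\alpha$-fraction of outcomes. In view of a hardness result of Maehara [12], they replaced the seed set by a *portfolio*, whose return is a weighted average of the cascade sizes of many seed sets. A single campaign does not receive this average. Nor does it help to draw one seed set from the portfolio, because the CVaR of a mixture of distributions is at most that of its best component. Hence, the question of how to choose one safe seed set remains.

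### 1.1 Our contributions

We answer this question up to a small perturbation of the input. The *$\epsilon$-damped* network replaces each edge probability $p$ by $1-(1-p)^{1-\epsilon}$, which lies between $(1-\epsilon)p$ and $p$. We evaluate our seed set in the given network and the benchmark in the damped one. We never exceed the budget $k$, and we make no assumption on the digraph.

**If every vertex may be seeded, safety is almost free.** The ordinary greedy algorithm, run on the damped network, returns a seed set whose CVaR is at least
$$\Bigl(1-\frac{6}{\sqrt{\alpha\epsilon k}}\Bigr)(\rho-\epsilon)$$
times the optimal expected spread (Corollary 4.2). This benchmark is at least the CVaR of every portfolio. A second greedy phase reduces the required budget to $O(\epsilon^{-5}\log^2\frac1{\alpha\epsilon})$ (Theorem 4.3). Neither bound depends on the size of the network.

**If only some vertices may be seeded, the loss is that of random thinning.** For any feasible set $S^*$, retain each of its seeds independently with probability $\rho$. We compute a list containing a seed set whose cascade size stochastically dominates that of the thinned set, up to $\epsilon$ (Theorem 5.1). The same list thus serves all monotone criteria, concave or not. In particular, for any $r<\rho$ and small $\alpha$, we obtain at significance level $\alpha^r$ an $r$-fraction of the optimal CVaR at level $\alpha$ (Theorem 5.2).

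**The constants are optimal.** Neither the factor $\rho$ nor the exponent $\rho$ can be improved, and the first result is impossible without damping (Theorem 6.1).

The first result uses simple polynomial-time algorithms. The second takes time $n^{O(\log n)}$ with a very large hidden constant, and its purpose is to locate the approximation threshold.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Sections 4 and 5 treat unrestricted and restricted seed sets, respectively. Section 6 proves the hardness results, and Section 7 lists open problems.

## 2. RELATED WORK

The portfolio of Ohsaka and Yoshida [14] has an additive error of $(1/e+\epsilon)n$ on $n$ vertices. Wilder [21] obtained the multiplicative factor $1-1/e$, and Soma and Yoshida [18] gave an online algorithm. These methods do not return a single set. Zhou and Tokekar [23] do select a single set, but their guarantee includes an additive error.

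Zhang *et al.* [22] minimized the number of seeds under a probabilistic coverage constraint. Their error depends on standard deviations of cascade sizes, which they bounded for one-way bipartite graphs. Simpson *et al.* [17] proved inapproximability results for optimizing tail bounds. Sadeh, Cohen, and Kaplan [16] bounded the variance in terms of the number of diffusion steps and the largest influence of one vertex. Our Theorem 4.1 allows any number of steps and involves only the largest *marginal* influence, which is the quantity that the greedy algorithm controls.

Section 4 is a sharp-threshold argument. The principle that a coarse threshold has a local cause is due to Friedgut and Bourgain [6]. Our tool is the decision-tree inequality of O'Donnell *et al.* [13], which was applied to percolation by Duminil-Copin, Raoufi, and Tassion [4]. Hutchcroft [8] combined its two-function form with exploration from random targets. Our additional idea is a stopping rule under which the probability of querying an edge is bounded by a marginal influence.

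Li and Yuan [10] optimized non-concave utilities of sums of independent variables by Poisson approximation. In Section 5, the contributions of seeds are neither independent nor additive. Imitating an unknown solution by multiplicative weights [1] is the method behind dense model theorems [19]. Our task is to show that bounded linear tests suffice for cascades.

## 3. PRELIMINARIES

We write $[m]=\{1,\dots,m\}$ and $y^+=\max\{y,0\}$. For a set $S$, let $S_\rho$ contain each element of $S$ independently with probability $\rho$.

### 3.1 Value at risk and conditional value at risk

For a random variable $X\ge0$, define
$$\mathrm{VaR}_\alpha(X)=\inf\{\tau:\Pr[X\le\tau]\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_\gamma(X)\,d\gamma .$$
We have $\mathrm{CVaR}_\alpha(X)\le\min\{\mathrm{VaR}_\alpha(X),\mathbf E X\}$, and
$$\Pr[X<\tau]\le\beta\quad\Longrightarrow\quad\mathrm{CVaR}_\alpha(X)\ge(1-\beta/\alpha)\tau. \tag{1}$$

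### 3.2 Influence spread in damped networks

Let $G=(V,E)$ be a digraph on $n$ vertices with edge probabilities $p_e$. In the independent cascade model, each edge is independently *live* with probability $p_e$ and *dead* otherwise. A seed set influences the vertices that it reaches along live edges [9].

The *hazard* of $e$ is $w_e=-\ln(1-p_e)$. Give each edge an independent exponential clock of rate $w_e$, and call the edge live at *level* $s>0$ if its clock is at most $s$. Level $1$ is the given network, and level $1-\epsilon$ is the damped one. Edges with $p_e=1$ are always live and are omitted from the sums in Section 4.

Let $\omega_s$ be the set of edges live at level $s$. Let $R_s(S)$ be the number of vertices that $S$ reaches in $\omega_s$. We write $S\to_s Z$ if one of these vertices belongs to $Z$. Finally, let
$$f_s(S)=\mathbf E R_s(S),\qquad \mathrm{OPT}_s=\max_{|S|\le k}f_s(S).$$
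The function $f_s$ is monotone and submodular [9]. Every portfolio has CVaR at most $\mathrm{OPT}_s$ at level $s$.

### 3.3 Correlation inequalities

We use three standard facts about independent variables.

- Decreasing events are positively correlated (Harris [7]).
- Two increasing events occur on disjoint sets of live edges with probability at most the product of their probabilities (the BK inequality [20]).
- If changing any one of $N$ variables changes a function by at most $c$, its variance is at most $c^2N$. For Bernoulli variables, $N$ can be replaced by the sum of their means (Efron–Stein; see [3]).

For a function $h$ of the live edges, let $D_eh$ be its value with $e$ dead minus its value with $e$ live. We include a proof of the following known inequality to fix its normalization.

**Lemma 3.1** ([13])**.** *Let each edge $e$ be independently live with probability $q_e$. Suppose that an algorithm queries edges adaptively, queries $e$ with probability $\delta_e$, and outputs $\chi\in\{0,1\}$. Then, for every decreasing $h$,*
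$$|\mathrm{Cov}(\chi,h)|\le\sum_e\delta_e\,q_e(1-q_e)\,\mathbf E D_eh .$$

*Proof.* Run the algorithm on $\omega$, and let $\omega'$ be an independent copy. Let $\omega^j$ agree with $\omega$ on the edges queried after step $j$, and with $\omega'$ elsewhere. The covariance equals $\mathbf E[(\chi-\frac12)(h(\omega^0)-h(\omega'))]$. Condition on the first $j-1$ answers, and let $e$ be the next query. Then $\omega^{j-1}$ has the original product law, and $\omega^j$ results from resampling $e$. Thus, $|h(\omega^{j-1})-h(\omega^j)|$ has conditional mean $2q_e(1-q_e)\mathbf ED_eh$. Summing over $j$ gives the claim. □

## 4. UNRESTRICTED SEED SETS

In this section, every vertex may be seeded. We show that a seed set is safe whenever no single vertex would add much to it.

**Theorem 4.1.** *Let $0<s<t\le1$ and $\delta\in(0,1)$. For a nonempty set $S$, let $\mu=f_s(S)$ and $\Delta=\max_{v\in V}f_s(S\cup\{v\})-\mu$. Then*
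$$\Pr[R_t(S)<(1-\delta)\mu]\le\frac{4\Delta}{(t-s)\delta^2\mu}.$$

We implement the greedy algorithm by simulation. Polynomially many samples ensure, with high probability, that each step gains within $\epsilon/k$ of the largest marginal gain.

**Corollary 4.2.** *The set $S$ chosen by $k$ greedy steps on $f_{1-\epsilon}$ satisfies, for every $\alpha$ with $\alpha\epsilon k\ge36$,*
$$\mathrm{CVaR}_\alpha(R_1(S))\ge\Bigl(1-\frac6{\sqrt{\alpha\epsilon k}}\Bigr)(\rho-\epsilon)\,\mathrm{OPT}_{1-\epsilon}.$$

**Theorem 4.3.** *There is an absolute constant $c$ with the following property. Given $\alpha,\epsilon\in(0,1/10]$ and $k\ge c\,\epsilon^{-5}\ln^2\frac1{\alpha\epsilon}$, we can find, with high probability and in time $\mathrm{poly}(n,1/\alpha,1/\epsilon)$, a set $S$ of size at most $k$ such that*
$$\Pr[R_1(S)<(\rho-\epsilon)\mathrm{OPT}_{1-\epsilon}]\le\alpha\quad\text{and}\quad \mathrm{CVaR}_\alpha(R_1(S))\ge(\rho-\epsilon)\mathrm{OPT}_{1-\epsilon}.$$

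### 4.1 A differential inequality

Let $\psi\ge0$ be a decreasing function of the live edges, which we regard as a loss, and let $\beta(t)=\mathbf E\psi(\omega_t)$. Let $T\in[s,1]$ be a possibly random level, independent of the clocks. Put
$$H=\psi(\omega_T),\qquad h=\mathbf E[H\mid\omega_s],\qquad I_e=q_e(1-q_e)\mathbf ED_eh,$$
where $q_e=1-e^{-sw_e}$. The function $h$ is decreasing.

An edge that is dead at level $s$ remains dead at level $T$ with probability $e^{-(T-s)w_e}$. Since $q_e\le w_e$, we have
$$\sum_eI_e\le\mathbf E\sum_ew_e\,e^{-Tw_e}D_e\psi(\omega_T)=-\mathbf E\beta'(T). \tag{2}$$
The equality follows by differentiating $\beta$ with respect to each edge probability.

**Lemma 4.4.** *Suppose $\mathbf EH>0$, and let $b_e$ denote the head of $e$. For all $S,Z\subseteq V$ and $\gamma\in(0,1)$,*
$$(1-\gamma)\Pr[S\to_sZ]\,\mathbf EH-\mathbf E[H\mathbf 1\{S\to_TZ\}]\le\frac{\sum_eI_e\,\mathbf E[H\mathbf 1\{b_e\to_sZ,\ S\not\to_TZ\}]}{\gamma\,\mathbf EH}.$$

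*Proof.* Explore $\omega_s$ backward from $Z$, always querying an edge whose head is already known to reach $Z$. Initially and after each answer, consider
$$N=\mathbf E[H\mathbf 1\{S\not\to_TZ\}\mid\text{the answers so far}].$$
Stop with output $\chi=1$ as soon as $N\le\gamma\mathbf EH$. If the exploration ends without this happening, output $\chi=0$.

If $S\to_sZ$, the complete exploration would end with $N=0$. Hence, $\mathbf E\chi\ge\Pr[S\to_sZ]$. The stopping rule also gives
$$\mathbf E[\chi H]\le\mathbf E[H\mathbf 1\{S\to_TZ\}]+\gamma\,\mathbf EH\,\mathbf E\chi .$$
Since $\mathbf E[\chi H]=\mathbf E[\chi h]$, the left-hand side of the lemma is at most $-\mathrm{Cov}(\chi,h)$.

Whenever $e$ is queried, the earlier answers show that $b_e\to_sZ$, and they satisfy $N>\gamma\mathbf EH$. Therefore,
$$\mathbf E[H\mathbf 1\{b_e\to_sZ,\ S\not\to_TZ\}]\ge\delta_e\,\gamma\,\mathbf EH .$$
Lemma 3.1 completes the proof. □

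*Proof of Theorem 4.1.* Let $\psi$ indicate that $S$ reaches fewer than $(1-\delta)\mu$ vertices. We may assume $\beta(t)>0$, so that $\beta>0$ on $[s,t]$. Fix $T\in[s,t]$ and $\gamma=\delta/2$, and sum Lemma 4.4 over all singletons $Z$.

The left-hand sides sum to at least $(1-\delta/2)\mu\beta(T)-(1-\delta)\mu\beta(T)$. For every vertex $b$, the probabilities $\Pr[b\to_sZ,\ S\not\to_TZ]$ sum to at most $\Delta$. By (2),
$$\frac{\delta\mu}2\,\beta(T)\le-\frac{2\Delta}{\delta\,\beta(T)}\,\beta'(T).$$
Thus, $\Delta>0$ and $(1/\beta)'\ge\delta^2\mu/(4\Delta)$. Integrating over $[s,t]$ proves the theorem. □

*Proof of Corollary 4.2.* Let $s=1-\epsilon$. The usual greedy analysis [15] gives $\mu\ge(\rho-\epsilon)\mathrm{OPT}_s$. By submodularity, each step gained at least $\Delta-\epsilon/k$, so $\Delta\le2\mu/k$. Theorem 4.1 now yields
$$\mathrm{VaR}_\gamma(R_1(S))\ge\bigl(1-\sqrt{8/(\gamma\epsilon k)}\bigr)\mu.$$
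We average this bound over $\gamma\in(0,\alpha)$. □

### 4.2 Our algorithm

For small $\alpha$, we reserve a few seeds for the bad outcomes. Set $s=1-\epsilon/2$ and $\kappa=\frac2\epsilon\ln(1+\frac1{\alpha\epsilon})$. Let $T$ have density $g(t)\propto e^{\kappa t}$ on $[s,1]$, so that $g(s)=\kappa\alpha\epsilon$.

**Algorithm 1**

1. Let $S$ be the result of $k_1=\lceil(1-\epsilon)k\rceil$ greedy steps on $f_{1-\epsilon}$, and let $\mu=f_{1-\epsilon}(S)$.
2. By simulation, choose $\tau\in[(1-7\epsilon)\mu,(1-6\epsilon)\mu]$.
3. Repeat $k-k_1$ times: add to $S$ a vertex that minimizes an estimate of $\Phi(S):=\mathbf E(1-R_T(S)/\tau)^+$.
4. Return $S$.

*Proof of Theorem 4.3.* After Line 1, we have $\mu\ge(\rho-2\epsilon)\mathrm{OPT}_{1-\epsilon}$. Theorem 4.1 gives
$$\Pr[R_s(S)<(1-\epsilon)\mu]\le\frac{16}{\epsilon^3k_1}\le\epsilon,$$
and this bound persists as $S$ grows.

Consider an iteration with $\Phi(S)\ge\alpha\epsilon$, and take $H=(1-R_T(S)/\tau)^+$. By (2) and integration by parts,
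$$\sum_eI_e\le-\int_s^1\beta'g\le g(s)+\kappa\Phi(S)\le2\kappa\Phi(S).$$

Let $Z$ contain each vertex independently with probability $1-e^{-\epsilon/\mu}$. We average Lemma 4.4 over $Z$, with $\gamma=\epsilon$. We have
$$\Pr[S\to_sZ]\ge(1-\epsilon)(1-e^{-\epsilon(1-\epsilon)})\ge\epsilon(1-3\epsilon).$$
On the other hand, $H>0$ implies $R_T(S)<\tau$, and then $S\to_TZ$ has conditional probability at most $\epsilon(1-6\epsilon)$. The averaged left-hand side is therefore at least $2\epsilon^2\Phi(S)$.

Write $d_b=R_T(S\cup\{b\})-R_T(S)$. Given the clocks and $T$, the event $\{b\to_sZ,\ S\not\to_TZ\}$ has probability at most $\min\{1,d_b/\tau\}$. Hence, some vertex $b$ satisfies
$$\frac{\epsilon^3}\kappa\Phi(S)\le\mathbf E[H\min\{1,d_b/\tau\}]\le\mathbf E\min\{H,d_b/\tau\}=\Phi(S)-\Phi(S\cup\{b\}).$$

With estimates of accuracy $\alpha\epsilon^4/(4\kappa)$, the iteration multiplies $\Phi$ by at most $1-\epsilon^3/(2\kappa)$. Thus, $\Phi\le\alpha\epsilon$ after $O(\epsilon^{-4}\ln^2\frac1{\alpha\epsilon})\le k-k_1$ iterations. Since $R_1\ge R_T$, Markov's inequality gives $\Pr[R_1(S)\le(1-\epsilon)\tau]\le\alpha$. Moreover, $(1-\epsilon)\tau\ge(\rho-10\epsilon)\mathrm{OPT}_{1-\epsilon}$.

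Running the algorithm with $\epsilon/20$ and $\alpha\epsilon/2$ in place of $\epsilon$ and $\alpha$ yields both claims by (1). □

**Remark 4.5.** A budget of $\Omega(\log\frac1\alpha)$ is necessary. In the complete digraph with $p_e=2/n$, we have $\mathrm{OPT}_{1-\epsilon}=\Omega(n)$. Yet, for large $n$, any $k$ seeds have no live outgoing edge with probability at least $e^{-3k}$.

**Remark 4.6.** Damping matters only at exceptional levels. Let $s=e^{-y}$ with $y$ uniform in $[0,1]$. Since $\ln\mathrm{OPT}_s$ is monotone and lies in $[0,\ln n]$, we have $\mathbf E\ln(\mathrm{OPT}_s/\mathrm{OPT}_{se^{-\eta}})\le\eta\ln n$. If $\alpha k/\ln n\to\infty$, choose $\eta$ with $\eta\ln n\to0$ and $\alpha\eta k\to\infty$. For all but an $o(1)$ fraction of levels, Corollary 4.2 then gives a seed set whose CVaR at level $s$ is at least $(\rho-o(1))\mathrm{OPT}_s$.

## 5. RESTRICTED SEED SETS

We now require the seeds to lie in a given set $U\subseteq V$. A set is *feasible* if it is a subset of $U$ of size at most $k$. The vertex that would repair a risky seed set may be unavailable, so the preceding argument does not apply.

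**Theorem 5.1.** *For every fixed $\epsilon>0$, a randomized algorithm computes in time $n^{O(\log n)}$ a list of feasible sets with the following property, with high probability. For every feasible $S^*$, the list contains a set $S$ such that*
$$\Pr[R_1(S)<(1-\epsilon)\tau]\le\Pr[R_{1-\epsilon}(S^*_\rho)<\tau]+\epsilon\qquad\text{for all }\tau>0 .$$

**Theorem 5.2.** *For every $r\in(0,\rho)$, there is $\alpha_0>0$ such that, for all fixed $\alpha\le\alpha_0$ and $\epsilon>0$, we can find, with high probability and in time $n^{O(\log n)}$, a feasible $S$ with*
$$\mathrm{CVaR}_{\alpha^r}(R_1(S))\ge r\max_{S^*\text{ feasible}}\mathrm{VaR}_\alpha(R_{1-\epsilon}(S^*)).$$

Since VaR is at least CVaR, Theorem 5.2 also applies to the optimal CVaR.

We assume that $\epsilon$ is small and that $|S^*|=k\le|U|$. We also assume that $k$ exceeds a sufficiently large constant, since otherwise we list all feasible sets. By Hoeffding's inequality and a union bound, one fixed sample of polynomial size estimates all set-to-set reachability probabilities in all subgraphs within $1/n^2$. We use such a sample for the threshold decisions below.

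### 5.1 Reduction to a few terminals

For a threshold $\tau$, add $m'=\lceil4\epsilon^{-5}\rceil$ new vertices, called *terminals*. Join every original vertex to every terminal by an edge of hazard $\epsilon/\tau$. We continue to count only original vertices in $R_s$.

Given $R_s(S)$, the number $N$ of reached terminals is binomial with success probability $1-e^{-s\epsilon R_s(S)/\tau}$. For $s\in[1-\epsilon,1]$ and $c\le1$, Chebyshev's inequality shows that each of the following holds with conditional probability at least $1-\epsilon$:
$$R_s(S)\ge\tau\ \Rightarrow\ N>(1-2\epsilon)\epsilon m',\qquad R_s(S)<c\tau\ \Rightarrow\ N\le(c+\epsilon)\epsilon m'. \tag{3}$$

We therefore study a network with a constant number $m$ of terminals. Let $Y_s(S)$ be the set of terminals reached at level $s$. A *utility* $u$ is an increasing $\{0,1\}$-valued function of this set. There are only constantly many utilities.

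### 5.2 A base set

Let $\theta=\epsilon/m$, $j_0=\lceil4m/\epsilon\rceil$, and $\eta=\epsilon/j_0$. Consider the levels $1-\epsilon+j\eta$ for $0\le j<j_0$. The sum of $\mathbf E|Y_s(S_0)|$ over these levels is at most $mj_0$. Starting from $S_0=\emptyset$, add vertices of $U$ while the estimated increase of this sum exceeds $\frac{3mj_0}{2\theta k}$. We obtain $|S_0|\le\theta k$ and
$$\Pr[Y_s(v)\not\subseteq Y_s(S_0)]\le C_0/k\qquad(v\in U) \tag{4}$$
at each of these levels, where $C_0=2mj_0/\theta$. By telescoping, one of them satisfies
$$\mathbf E|Y_{s+\eta}(S_0)|-\mathbf E|Y_s(S_0)|\le\epsilon/4. \tag{5}$$
We fix this level. The algorithm tries all $j_0$ possibilities.

Let $K$ be the set reached by $S_0$. Given $K$, the *residual network* on $V\setminus K$ has independent edges with their original level-$s$ probabilities. Every live path to a terminal outside $K$ lies in it.

For a constant $C$, call $v\in U\setminus K$ *light* if its estimated probability of reaching a terminal in the residual network is at most $3C/(4k)$, and *heavy* otherwise. The true probability is at most $C/k$ for light vertices and at least $C/(2k)$ for heavy ones.

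**Lemma 5.3.** *There is $C=C(m,\epsilon)$ such that, for every feasible $S^*$, some heavy vertex of $S^*$ reaches a terminal outside $K$ with probability at most $\epsilon$.*

*Proof.* For a terminal $z$, let $B$ be the set of vertices that reach $z$. Then $z\notin K$ if and only if $K\cap B=\emptyset$. Let $w(K,B)$ be the total hazard of the edges from $K$ to $B$.

If $z\notin K$ and $w(K,B)>1/\eta$, then $S_0$ reaches $z$ at level $s+\eta$ with conditional probability at least $1-1/e$. By (5), these events have total probability at most $\epsilon/2$ over all $z$.

For disjoint sets $K_0$ and $B_0$, the events $K=K_0$ and $B=B_0$ share only the edges from $K_0$ to $B_0$. Both require these edges to be dead. Whenever both events are possible,
$$\Pr[K=K_0,\ B=B_0]=e^{s\,w(K_0,B_0)}\Pr[K=K_0]\Pr[B=B_0]. \tag{6}$$
In the remaining case $w(K,B)\le1/\eta$, we may thus replace $K$ and $B$ by independent copies $K'$ and $B'$, at the cost of a factor $e^{1/\eta}$.

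Call $B_0$ *good* if $\Pr[K'\cap B_0=\emptyset]\ge\delta$. The probability that $B'$ is disjoint from $K'$ but not good is at most $\delta$. By (6) and (4),
$$\delta\Pr[v\in B',\ B'\text{ good}]\le\Pr[v\in B',\ K'\cap B'=\emptyset]\le C_0/k.$$
Independently of $B'$, the vertex $v$ is heavy with respect to $K'$ with probability at most $2C_0/C$, by (4) and Markov's inequality. The probability in the lemma is therefore at most
$$\frac\epsilon2+me^{1/\eta}\Bigl(\delta+\frac{2C_0^2}{\delta C}\Bigr).$$
We choose $\delta$ small and then $C$ large. □

### 5.3 Linear tests

For $x\in\mathbb R_+^U$, let $\Pi_x$ contain each $v$ independently with probability $1-e^{-x_v}$. Let $U'$ be the random set of light vertices, and define
$$F_u(x)=\mathbf E\,u\bigl(Y_s(S_0\cup(\Pi_x\cap U'))\bigr).$$
This function need not be concave. Nevertheless, we show that a bounded linear test separates $x$ from any much better vector.

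Condition on $K$. For a configuration $\omega$ of the residual network, let $Y_v(\omega)$ be the set of terminals reached from $v$. We call it the *type* of $v$. Put $\zeta=\epsilon/(8C)$.

Explore forward from a light vertex $v$. After $j$ queries, let $Q_j$ be the discovered vertices and $E_j$ the queried edges. The next query is a new edge from $Q_j$ to its complement. Let $M_j$ be the probability that $Q_j$ reaches a terminal without using $E_j$. This is the conditional probability that $v$ has a nonempty type.

Stop at the first time $J$ at which the estimate of $M_j$ is at least $3\zeta/2$. Then $M_J\ge\zeta$ and $M_{J-1}\le2\zeta$, where $J\ge1$ because $M_0\le C/k<\zeta$. If the exploration ends without stopping, put $J=\infty$. In that case, the type of $v$ is empty.

Let $\omega'$ be an independent configuration. Let $\omega^v$ agree with the answers on the queried edges and with $\omega'$ elsewhere. Then $\omega^v$ has the law of the residual network.

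**Lemma 5.4.** *We have $\Pr[J<\infty]\le C/(\zeta k)$. Moreover, except with probability $2\zeta C/k$, every vertex $v'$ with $Y_{v'}(\omega')=\emptyset$ satisfies*
$$Y_{v'}(\omega^v)=\emptyset\quad\text{or}\quad Y_{v'}(\omega^v)\supseteq Y_v(\omega^v).$$

*Proof.* We have $\mathbf E[M_J\mathbf 1\{J<\infty\}]=M_0\le C/k$, which gives the first claim.

Suppose that $v'$ violates the second claim. Then $J<\infty$. A live path in $\omega^v$ from $v'$ to a terminal must use a queried edge, and hence it visits $Q_J$. Let $P'$ be its part from the last such visit onward. Similarly, take a live path from $v$ to a terminal not reached by $v'$, and let $P$ be its part from the last visit to $Q_J$ onward.

Every vertex of $P'$ is reached by $v'$, so $P$ and $P'$ are vertex-disjoint. In particular, one of them starts in $Q_{J-1}$. Neither uses $E_J$, because every live queried edge has its head in $Q_J$. By the BK inequality, two such paths exist in $\omega'$ with conditional probability at most $M_{J-1}M_J\le2\zeta M_J$. Taking expectations finishes the proof. □

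Fix a linear order $\prec$ on types that extends strict inclusion. Let $x(A)$ be the sum of $x_{v'}$ over the light vertices of type $A$ in $\omega$. For $L\subseteq U'$ and $A=Y_v(\omega)$, define
$$\phi_v(\omega,L)=e^{-x(A)}\,\mathbf E_{\Pi_x}[u(W\cup A)-u(W)].$$
Here, $W$ is the union of $Y_s(S_0)$, the types $\prec A$ that occur in $L$, and the types $\succ A$ that occur in $\Pi_x\cap U'$.

The *test* given by $(x,u,K,\omega',L)$ is the vector $a$ with $a_v=\mathbf E\,\phi_v(\omega^v,L)$ for light $v$, and $a_v=0$ otherwise. This expectation is over the exploration from $v$, and it can be estimated by simulation. Since $\phi_v\in[0,1]$ vanishes when $J=\infty$,
$$0\le a_v\le\Lambda/k,\qquad\text{where }\Lambda=C/\zeta .$$

**Lemma 5.5.** *Suppose $\|x\|_1,\|x^*\|_1\le k$ and $F_u(x^*)>F_u(x)+\epsilon$. With probability at least $\epsilon/(8\Lambda)$ over $(K,\omega')$, some set $L$ of size at most $\ell=8\Lambda C/\epsilon$ gives a test with $\langle x^*-x,a\rangle\ge\epsilon/4$.*

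*Proof.* Let $\Pi^*=\Pi_{x^*}\cap U'$, with $\Pi_{x^*}$ independent of $\Pi_x$. Given $K$ and $\omega$, the types occur in $\Pi_x\cap U'$ independently, with probabilities $1-e^{-x(A)}$. The analogous statement holds for $\Pi^*$.

Replace the former occurrence indicators by the latter, one type at a time, in the order $\prec$. The step for $A$ changes the expected utility by
$$(e^{-x(A)}-e^{-x^*(A)})\,\mathbf E[u(W\cup A)-u(W)],$$
where $W$ is formed with $L=\Pi^*$. The second factor is nonnegative. The first is at most $e^{-x(A)}(x^*(A)-x(A))$. Summing over $A$ and averaging, we obtain
$$\epsilon<\mathbf E\sum_{v\in U'}(x^*_v-x_v)\,\phi_v(\omega,\Pi^*).$$

In the term for $v$, we may replace $\omega$ by $\omega^v$. Now let
$$L=\{v'\in\Pi^*:Y_{v'}(\omega')\ne\emptyset\},$$
which does not depend on $v$. Outside the exceptional event of Lemma 5.4, no member of $\Pi^*\setminus L$ contributes to $W$. Thus, replacing $\Pi^*$ by $L$ costs at most $2k\cdot2\zeta C/k=\epsilon/2$, and $\mathbf E\langle x^*-x,a\rangle\ge\epsilon/2$.

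This inner product never exceeds $\Lambda$, so it is at least $\epsilon/4$ with probability at least $\epsilon/(4\Lambda)$. Finally, $\mathbf E|L|\le C$ implies $\Pr[|L|>\ell]\le\epsilon/(8\Lambda)$. □

### 5.4 Our algorithm

Let $\sigma=\epsilon/(12\Lambda)$. We run Algorithm 2 independently $n^{O(\log n)}$ times and collect the outputs.

**Algorithm 2**

1. Let $x$ be uniform on $U$, with $\|x\|_1=(1-2\theta)k$.
2. Repeat Lines 3–6 for $\lfloor\sigma^{-2}\ln n\rfloor+1$ rounds.
3. Sample $S_0\cup\Pi_x$, and output it if it is feasible.
4. Sample $(K,\omega')$. Choose a utility $u$ and a set $L\subseteq U'$ of size at most $\ell$ uniformly at random.
5. For the resulting test $a$, compute $\hat a_v\in[0,1]$ within $\sigma/2$ of $ka_v/\Lambda$.
6. Multiply each $x_v$ by $e^{\sigma\hat a_v}$, and restore the norm of $x$.

**Lemma 5.6.** *With high probability, for every feasible $S^*$, some output $S$ satisfies $\mathbf Eu(Y_1(S))\ge F_u(\mathbf 1_{S^*})-4\epsilon$ for all utilities $u$.*

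*Proof.* Let $x^*=(1-2\theta)\mathbf 1_{S^*}$. Call $x$ *adequate* if $F_u(x)\ge F_u(x^*)-\epsilon$ for all $u$. Let $\pi$ and $\pi^*$ be the normalizations of $x$ and $x^*$.

If $x$ is not adequate, Lemma 5.5 shows that $\langle\pi^*-\pi,\hat a\rangle\ge2\sigma$ with probability $n^{-O(1)}$. In that case, the relative entropy $\mathrm{KL}(\pi^*\|\pi)$ decreases by
$$\sigma\langle\pi^*,\hat a\rangle-\ln\sum_v\pi_ve^{\sigma\hat a_v}\ge\sigma\langle\pi^*-\pi,\hat a\rangle-\sigma^2\ge\sigma^2 .$$
It is initially at most $\ln n$. Hence, a run meets an adequate $x$ with probability $n^{-O(\log n)}$.

Consider Line 3 for this $x$. Since $k$ is large, $|\Pi_x|\le(1-\theta)k$ with probability close to one. As a function of $\Pi_x$, the expected utility of $S_0\cup\Pi_x$ at level $s$ has mean at least $F_u(x)$. Its variance is at most $C_0^2/k$ by (4) and the Efron–Stein inequality. Thus, with probability at least $1/2$, the set is output and has expected utility at least $F_u(x^*)-2\epsilon$ for every $u$.

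We can obtain $\Pi_{x^*}$ from $S^*_\rho$ by deleting each seed independently with probability at most $2\theta$. At most $m$ seeds suffice to reach all the reached terminals. Hence, $F_u(x^*)\ge F_u(\mathbf 1_{S^*})-2\epsilon$. Repetition and a union bound over $S^*$ complete the proof. □

*Proof of Theorem 5.1.* Let $P(\tau)=\Pr[R_{1-\epsilon}(S^*_\rho)<\tau]$. For each integer $i\ge1$ with $i\epsilon<1$, let $\tau_i$ be the largest integer with $P(\tau_i)\le i\epsilon$. We enumerate all choices of these thresholds and attach $m'$ terminals for each positive one.

Lemmas 5.3 and 5.6 give a set $S$ with
$$\mathbf Eu(Y_1(S))\ge\mathbf Eu(Y_{1-\epsilon}(S^*_\rho))-5\epsilon$$
for every $u$. Let $u$ indicate that more than $(1-2\epsilon)\epsilon m'$ of the terminals for $\tau_i$ are reached. By (3),
$$\Pr[R_1(S)<(1-3\epsilon)\tau_i]\le P(\tau_i)+7\epsilon .$$
For every $\tau>0$ with $P(\tau)<1-\epsilon$, some $\tau_i\ge\tau$ has $P(\tau_i)\le P(\tau)+\epsilon$. The claim is trivial for all other $\tau$. Rescaling $\epsilon$ proves the theorem. □

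### 5.5 The cost of thinning

It remains to compare the lower tails of $S^*$ and $S^*_\rho$.

**Lemma 5.7.** *For every $\lambda>1/\rho$, there is $c_\lambda>0$ with the following property. In a network with $m$ terminals, let $S$ consist of at most $k$ vertices, each reaching a terminal with probability at most $C/k$. Then, for all $y\ge0$,*
$$\Pr[|Y(S)|\le\lambda y]\ge c_\lambda\Pr[|Y(S_\rho)|\le y]^\lambda-o(1).$$
*The error tends to zero as $k\to\infty$, uniformly for fixed $\lambda$, $m$, and $C$.*

*Proof.* Choose $\lambda'\in(1/\rho,\lambda)$, and choose $\gamma\in(0,1)$ with $1+\frac{\lambda'-1}{1-\gamma}\le\lambda$. Fix a rational ratio $N/J\in(1/\rho,\lambda')$, and take the integers $J$ and $N$ large in terms of $\lambda$.

Assign the vertices of $S$ independently and uniformly to parts $S_1,\dots,S_N$. Let $K_j$ be the set reached by the first $j$ parts, and let $d_j$ be the number of terminals in $K_j\setminus K_{j-1}$. Since $J/N<\rho$,
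$$\beta:=\Pr[d_1+\dots+d_J\le y]\ge\Pr[|Y(S_\rho)|\le y].$$
We may assume $\beta>0$. The idea is to let the remaining parts imitate the first $J$.

For $i\ge j$, let $P_{ij}(d)$ be the probability that $S_i$ reaches at most $d$ terminals in a fresh sample of the network with $K_{j-1}$ deleted. Put $V_j=P_{jj}(d_j)$. Given the partition and $K_1,\dots,K_{j-1}$, the variable $d_j$ has distribution function $P_{jj}$. Thus, $V_j$ conditionally dominates a uniform variable on $[0,1]$, and $\mathbf E\prod_{j\le J}V_j^{\gamma-1}\le\gamma^{-J}$.

Let $b=(\beta\gamma^J/2)^{1/(1-\gamma)}$. By Markov's inequality, with probability at least $\beta/2$,
$$\sum_{j\le J}d_j\le y\quad\text{and}\quad\prod_{j\le J}V_j\ge b. \tag{7}$$

Whenever (7) holds, there are indices $j(i)\in[J]$ for $J<i\le N$ such that
$$\sum_id_{j(i)}\le(\lambda'-1)y\quad\text{and}\quad\prod_iV_{j(i)}\ge b^{\lambda'-1}. \tag{8}$$
To see this, discard the at most $2\sqrt J$ indices with $d_j>y/\sqrt J$ or $\ln\frac1{V_j}>\frac1{\sqrt J}\ln\frac1b$. Choose each $j(i)$ independently and uniformly from the rest. The first sum has mean at most $\frac{N-J}{J-2\sqrt J}y$ and variance $O(y^2/\sqrt J)$. The same bounds hold for $\sum_i\ln(1/V_{j(i)})$, with $\ln\frac1b$ in place of $y$. For large $J$, Chebyshev's inequality gives (8) with positive probability.

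Given $S_1,\dots,S_{j-1}$ and $K_{j-1}$, the variables $P_{ij}(d)$ and $P_{jj}(d)$ have the same mean. Each has variance at most $C^2/k$ by the Efron–Stein inequality. Hence, with probability $1-o(1)$, they differ by $o(1)$ for all $i$, $j$, and $d$.

Now condition on the partition and $K_1,\dots,K_J$. In the network with $K_J$ deleted, the part $S_i$ reaches at most $d_{j(i)}$ terminals with probability at least $P_{i,j(i)}(d_{j(i)})\ge V_{j(i)}-o(1)$. These events are decreasing. By Harris's inequality and (8), they all hold with probability at least $b^{\lambda'-1}-o(1)$, and then $|Y(S)|\le\lambda'y$. Therefore,
$$\Pr[|Y(S)|\le\lambda y]\ge\tfrac\beta2\,b^{\lambda'-1}-o(1)\ge c_\lambda\beta^\lambda-o(1).\qquad\square$$

*Proof of Theorem 5.2.* Choose $\lambda$ with $r<1/\lambda<\rho$. Decreasing $\epsilon$ strengthens the claim, so assume $\epsilon\le\alpha$. Let $S^*$ be optimal, guess $\tau=\mathrm{VaR}_\alpha(R_{1-\epsilon}(S^*))$, and attach the terminals for $\tau$. Define $y$ by $\lambda y=(1-2\epsilon)\epsilon m'$, and write $S'=S^*\cap U'$. By (3) and Lemma 5.3,
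$$\Pr[|Y_s(S_0\cup S')|\le\lambda y]\le\alpha+2\epsilon .$$

Given $K$, apply Lemma 5.7 in the residual network with threshold $y-|Y_s(S_0)|$, whenever this is nonnegative. Averaging over $K$ with Jensen's inequality gives
$$c_\lambda\Pr[|Y_s(S_0\cup S'_\rho)|\le y]^\lambda\le\alpha+3\epsilon .$$
By Lemma 5.6 and (3), some output $S$ satisfies
$$\Pr[R_1(S)<(1/\lambda-3\epsilon)\tau]\le(4\alpha/c_\lambda)^{1/\lambda}+5\alpha .$$
The right-hand side is $o(\alpha^r)$ as $\alpha\to0$. By (1), the CVaR of $S$ at level $\alpha^r$ exceeds $r\tau$ by a constant factor when $\alpha$ is small. We estimate the CVaR of every output by simulation and return the best one. □

## 6. HARDNESS

The following theorem shows that our constants cannot be improved unless NP has randomized quasi-polynomial-time algorithms. Part (a) concerns the factor $\rho$ and the thinning probability, part (b) the exponent, and part (c) the need for damping in Section 4.

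**Theorem 6.1.** *Fix $r>\rho$ and $\alpha\in(0,1)$.*

*(a) It is NP-hard to approximate the largest cascade size within a factor of $r$, even if $U=V$ and every edge has probability one.*

*(b) For some $\epsilon>0$, it is NP-hard, given an instance and a number $D$, to distinguish between*
$$\max_S\mathrm{CVaR}_\alpha(R_{1-\epsilon}(S))\ge n^{1/20}D\qquad\text{and}\qquad\max_S\mathrm{CVaR}_{\alpha^r}(R_1(S))\le D,$$
*where $S$ ranges over the feasible sets.*

*(c) Part (b) also holds with $U=V$ and $\epsilon=0$.*

*Proof.* For every $\eta>0$, it is NP-hard to distinguish whether $k$ sets of a given family cover all $M$ elements or any $k$ sets cover at most $(\rho+\eta)M$ of them [5]. Represent the family by a bipartite digraph on $n_0$ vertices, with edges of probability one from sets to their elements. Seeding an element covers no more than seeding a set containing it. Replicating the elements gives (a), which is well known.

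For (b), choose $\eta$ with $(\rho+\eta)(1+2\eta)<r$, and let $L=(1+2\eta)\ln\frac1\alpha$ and $N=n_0^{20}$. Join each element to a hub by an edge of hazard $L/M$. Join the hub to $N$ leaves by edges of probability one. Let $U$ consist of the set vertices.

For small $\epsilon$, a full cover misses the hub at level $1-\epsilon$ with probability at most $\alpha^{1+\eta}$. Its CVaR at level $\alpha$ is therefore $\Omega(N)$ by (1). In the other case, every feasible set misses the hub with probability at least $e^{-(\rho+\eta)L}>\alpha^r$. Its CVaR at level $\alpha^r$ is then at most $D=n_0$.

For (c), replace the hub and leaves by a complete digraph on $N$ vertices with edge probability $(1+\xi)/N$, where $\xi=N^{-1/10}$. Join each element to each new vertex by an edge of hazard $L/(2\xi NM)$.

Given the entry points, the set reached in the new part is distributed as the union of their components in the undirected random graph $G(N,(1+\xi)/N)$. Indeed, an exploration examines each pair at most once. With probability $1-o(1)$, the largest component has $(2+o(1))\xi N$ vertices and every other component has at most $N^{2/3}$ [2, 11].

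Seeds placed inside the new part meet the largest component with probability $O(k\xi)+o(1)=o(1)$. Hence, a seed set covering a fraction $y$ of the elements misses this component with probability $e^{-yL}+o(1)$. There are at most $N^{1/6}$ entry points with probability $1-o(1)$. Thus, up to events of probability $o(1)$, a miss yields at most $D=2N^{5/6}$ vertices, whereas a hit yields at least $N^{9/10}$. The calculation for (b) now applies. □

## 7. CONCLUSIONS

Up to an arbitrarily small damping of the edge probabilities, risk-averse influence maximization does not need portfolios. If all vertices are available and the budget is not too small, one greedy seed set attains nearly $1-1/e$ of the best expected spread with high probability. Otherwise, one seed set can match a random $(1-1/e)$-fraction of any competitor in distribution, and this constant is optimal.

Three questions remain open. The budget needed in Theorem 4.3 lies between $\log\frac1\alpha$ and $\log^2\frac1\alpha$. We do not know whether the running time in Theorem 5.1 can be made polynomial. Finally, Section 5 uses damping only to prove Lemma 5.3, so an undamped proof of that lemma would remove it from Theorems 5.1 and 5.2.
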